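# Least commitment without consonance in default reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets recovered Pearl's system Z by building a consonant belief function according to the least-commitment principle. We ask what the principle entails when consonance is not imposed. Given a consistent finite propositional base, we require every rule to have conditional belief at least 1−ε, keep all the minimally committed belief functions, and let ε tend to 0. The resulting consequence relation lies strictly between systems P and Z. We prove that it is EXPTIME-complete, even when all rules but one are unconditional. When the tolerances of the rules need only be of the same order as ε, we characterize the integer rankings induced by minimally committed functions, and show that entailment over these rankings is in $\Pi_2^p$.

## 1. Introduction

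A set of default rules is compatible with many states of belief. The least-commitment principle selects those that believe no more than the rules require. Benferhat, Saffiotti and Smets (1995, 2000), henceforth BSS, compare commitment by the pointwise order on plausibility functions. They build a model of the base by spreading mass over nested sets, and prove that it yields system Z (Pearl, 1990).

Their function is consonant by construction, and among consonant functions the link with Z is well understood (Benferhat, Dubois and Prade, 1992). The principle itself, however, says nothing about consonance. Partial information need not determine a least committed belief function, and earlier work has used further criteria to select one (see Moral and de Campos, 1993). We make no selection, and ask what follows from *all* the minimally committed models of a base. For consistent finite propositional bases, the answer has three parts.

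- *Rankings.* If the rules have tolerances of the same order, the integer rankings induced by minimal models are exactly those that satisfy the rules and are monotone in the set of binding rules that a world violates (Theorem 1).

- *Consequences.* With one common tolerance, we obtain a relation MC strictly between P and Z (Theorem 2). It stays silent on the penguin with metal wings, for which BSS criticize Z. That unwanted conclusion is therefore due to consonance.

- *Complexity.* MC is EXPTIME-complete (Theorem 3). By contrast, P, Z, lexicographic entailment and Geffner's conditional entailment all lie within $\Pi_2^p$ (Eiter and Lukasiewicz, 2000).

Section 2 fixes the notation, and sections 3 to 5 treat these points in turn. References to sections and examples of BSS follow the 1995 version.

## 2. Background

### 2.1. Default bases and system Z

Let Ω be the set of worlds of a finite propositional language, and let Δ be a base of $n$ rules. For a rule $d=\alpha\to\beta$, put $A_d=[\alpha]$ and $F_d=[\alpha\wedge\neg\beta]$. The rules violated by ω form the set $v(\omega)=\{d:\omega\in F_d\}$. For $T\subseteq\Delta$ we write $v_T(\omega)=v(\omega)\cap T$.

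A set of rules *tolerates* $d$ if some world of $A_d\setminus F_d$ violates none of them. The stratum $\Delta_i$ consists of the rules outside $\Delta_1\cup\dots\cup\Delta_{i-1}$ that are tolerated by the set of all such rules. We always assume that Δ is *consistent*, that is, that the strata exhaust it.

A *ranking* is a map $\kappa:\Omega\to\mathbb N\cup\{\infty\}$ that takes the value 0. It extends to sets by taking minima. System Z uses the ranking $z$, where $z(\omega)$ is the largest index of a stratum violated by ω, or 0 if there is none. From a satisfiable α it infers β iff $z([\alpha\wedge\beta])<z([\alpha\wedge\neg\beta])$. From an unsatisfiable α it infers everything. System P is the closure of Δ under the postulates of Kraus, Lehmann and Magidor (1990).

### 2.2. Belief functions and weightings

A *weighting* μ gives a non-negative weight to each non-empty subset of a finite set. Its *focal sets* are those of positive weight, its total weight is $|\mu|$, and
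$$pl_\mu(A)=\sum_{X\cap A\ne\emptyset}\mu(X).$$
A basic belief assignment is a weighting of total weight 1. A *move* is defined like a weighting, but its weights may have either sign. We write $\langle X\rangle$ for the unit weight on $X$.

The *trace* of μ on $E$ gives each non-empty $I\subseteq E$ the weight of $\{X:X\cap E=I\}$. We say that ν *dominates* μ if $pl_\nu\ge pl_\mu$ everywhere. For belief assignments, this is the relation "less committed than" of BSS.

We use three elementary facts throughout.

- By Möbius inversion, the trace on $E$ and the values of $pl$ on the subsets of $E$ determine each other.
- If $A\subseteq A'$ have equal plausibility, every focal set that meets $A'$ meets $A$.
- In a polytope of weightings, call a point *undominated* if no other point dominates it. Every point is dominated by an undominated one, by compactness. Every undominated point is a convex combination of undominated vertices, since improving a vertex would improve the combination.

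## 3. Minimally committed models

Under Dempster's conditioning, $bel([\beta]\mid[\alpha])=1-pl([\alpha\wedge\neg\beta])/pl([\alpha])$. This leads to the following definition.

**Definition 1.** Let $\delta=(\delta_d)$ be a vector of positive tolerances. A *δ-model* of Δ is a basic belief assignment such that
$$pl(F_d)\le\delta_d\,pl(A_d)\quad\text{for all } d\in\Delta.$$
A rule is *tight* if equality holds. A δ-model is *minimal* if no other δ-model dominates it. When all tolerances equal ε, we speak of *ε-models*.

**Lemma 1.** Let $X$ be a focal set of a minimal δ-model. If every tight rule violated by ω is violated somewhere in $X$, then $\omega\in X$.

*Proof.* Otherwise, transfer a little mass from $X$ to $X\cup\{\omega\}$. No plausibility decreases, $pl(F_d)$ is unchanged for tight $d$, and the other constraints remain true. This contradicts minimality. ∎

Thus each focal set is an intersection of material implications of rules. In particular, a minimal ε-model puts mass at least $1-n\varepsilon$ on the set of worlds that violate nothing, as befits an epsilon-belief function. For a partial converse, put
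$$X^T_\omega=\{\omega':v_T(\omega')\subseteq v_T(\omega)\}.$$

**Lemma 2.** For each Δ there is $\delta_0>0$ with the following property. Suppose that all tolerances are at most $\delta_0$, that the rules of $T$ are tight in the δ-model $m$, and that all focal sets of $m$ have the form $X^T_\omega$. Then $m$ is minimal.

*Proof.* We first show that an assignment $m'$ which dominates $m$, and agrees with it on $pl(F_d)$ for $d\in T$, equals $m$.

Let $\Omega_j=\{\omega:|v_T(\omega)|\ge j\}$. A non-empty set $X$ meets at most as many of $\Omega_1,\Omega_2,\dots$ as it meets sets $F_d$ with $d\in T$. Equality holds iff $X\subseteq X^T_\omega$ for some $\omega\in X$. Hence
$$\sum_{j\ge1}pl(\Omega_j)\le\sum_{j\ge1}pl'(\Omega_j)\le\sum_{d\in T}pl'(F_d)=\sum_{d\in T}pl(F_d)=\sum_{j\ge1}pl(\Omega_j),$$
and equality holds throughout. Enlarge each focal set of $m'$ to the corresponding $X^T_\omega$. The result $m''$ dominates $m'$, and $pl''(\Omega_j)=pl(\Omega_j)$ for all $j$.

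So $m''$ and $m$ give the same total mass to the sets $X^T_\omega$ of each level $j=|v_T(\omega)|$. If they agree above level $j$, then $pl''(\{\omega\})\ge pl(\{\omega\})$ gives $m''(X^T_\omega)\ge m(X^T_\omega)$ at level $j$, and hence equality. By downward induction $m''=m$, so $m'=m$.

Now consider the closed cone of moves $D$ that have total weight 0, are negative only on focal sets of $m$, and satisfy $pl_D\ge0$. Applying the above to $m+tD$ for small $t>0$ shows that $\sum_{d\in T}pl_D(F_d)>0$ when $D\ne0$. By compactness, there is $\gamma>0$ such that
$$\sum_{d\in T}pl_D(F_d)\ge\gamma\max_A pl_D(A)$$
on the cone. There are finitely many choices of $T$ and of the focal sets, so one γ serves for all of them.

If a δ-model $m+D$ dominates $m$, tightness gives $pl_D(F_d)\le\delta_d\,pl_D(A_d)$ for $d\in T$. With $\delta_0<\gamma/n$, this forces $D=0$. ∎

**Example 1.** Let $\Delta=\{\top\to a,\top\to b\}$. Put mass $t$ on Ω, mass $\varepsilon-t$ on each of $[a]$ and $[b]$, and the rest on $[a\wedge b]$. For small ε, every $t\in[0,\varepsilon]$ gives a minimal ε-model. The value $t=\varepsilon$ gives the consonant model, and $t=\varepsilon^2$ gives Dempster's combination of the two rules. ∎

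**Definition 2.** A ranking κ is *realizable* if, for all small ε, there are tolerances $\delta_d=\Theta(\varepsilon)$ and a minimal δ-model such that $pl(\{\omega\})=\Theta(\varepsilon^{\kappa(\omega)})$ for all ω. Here $\varepsilon^\infty=0$.

**Theorem 1.** Let κ be a ranking, and let $T=\{d:\kappa(F_d)=\kappa(A_d)+1\}$. Then κ is realizable iff

a) $\kappa(F_d)\ge\kappa(A_d)+1$ for every rule $d$, and

b) $v_T(\omega)\subseteq v_T(\omega')$ implies $\kappa(\omega)\le\kappa(\omega')$.

*Proof.* If κ is realizable, subadditivity gives $pl(A)=\Theta(\varepsilon^{\kappa(A)})$ for all $A$. Hence (a) holds, and for small ε every tight rule is in $T$. If $v_T(\omega)\subseteq v_T(\omega')$, then by Lemma 1 every focal set containing $\omega'$ contains ω. This gives (b).

Conversely, assume (a) and (b). By (b), the set $X^T_\omega$ determines $\kappa(\omega)$. By (a), worlds of rank 0 violate nothing, so they all give the same set. Put mass $\varepsilon^{\kappa(\omega)}$ on each of the other sets $X^T_\omega$, and the rest on this one. By (b), $pl(\{\omega\})=\Theta(\varepsilon^{\kappa(\omega)})$.

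Set $\delta_d=pl(F_d)/pl(A_d)$ if $d\in T$ and $\kappa(A_d)<\infty$, and $\delta_d=\varepsilon$ otherwise. These tolerances are $\Theta(\varepsilon)$. For small ε we have a δ-model in which the rules of $T$ are tight, and Lemma 2 applies. ∎

Condition (b) has relatives among additive rankings. In the c-representations of Kern-Isberner (2001), ranks are sums of penalties for violated rules. In the justifiable constructions of Weydert (2003), only binding rules may contribute. Minimal commitment forces dependence on the binding rules, but it does not force additivity.

## 4. Entailment based on minimal commitment

As in ε-semantics (Adams, 1975), we now give every rule the same tolerance.

**(MC)** $\alpha\mathrel{|\!\sim}_{mc}\beta$ iff for every $\eta>0$ and all sufficiently small ε, every minimal ε-model satisfies $pl([\alpha\wedge\neg\beta])\le\eta\,pl([\alpha])$.

**Theorem 2.** For every consistent Δ, P-consequences are MC-consequences, and MC-consequences are Z-consequences. Each inclusion is strict for some base.

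*Proof.* The relation MC contains Δ. It satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And and Or because $pl$ is monotone and subadditive. Cautious Monotonicity follows from $pl([\alpha\wedge\beta])\ge pl([\alpha])-pl([\alpha\wedge\neg\beta])$. This proves the first inclusion.

Let $Z_i=\{\omega:z(\omega)\ge i\}$. For $i\ge1$, this is the union of the sets $F_d$ with $d$ in a stratum of index at least $i$. Each such $d$ has $A_d\subseteq Z_{i-1}$. Every ε-model therefore satisfies $pl(Z_i)\le n\varepsilon\,pl(Z_{i-1})$, and hence $pl(A)\le(n\varepsilon)^{z(A)}$ for non-empty $A$.

On the other hand, the consonant function $pl^Z(A)=\varepsilon^{z(A)}$ is an ε-model. Any minimal model dominating it has $pl(A)=\Theta(\varepsilon^{z(A)})$. This proves the second inclusion. Examples 2 and 3 show strictness. ∎

For consonant models the factor $n$ disappears, so $pl^Z$ dominates all of them. It is the function built in section 4 of BSS, with $\varepsilon_i=\varepsilon^i$.

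**Example 2.** By Lemma 1, whether a world belongs to a focal set of a minimal model depends only on the rules it violates. So conjoining to α a satisfiable formula on atoms foreign to Δ, α and β changes neither side of the inequality in (MC). From "birds fly", MC concludes that red birds fly, whereas P does not. ∎

**Example 3.** Take Example 6 of BSS, with $w$ for metal wings:
$$d_1=b\to f,\qquad d_2=p\to\neg f,\qquad d_3=p\to b,\qquad d_4=w\to f.$$
Let $X_i$ be the set of worlds that violate no rule other than $d_i$. Put mass ε on each of $X_1,X_4$, mass $\varepsilon^2/(1-2\varepsilon)$ on each of $X_2,X_3$, and the rest on the set of worlds that violate nothing.

Then $pl([b])=pl([w])=1$ and $pl([p])=\varepsilon/(1-2\varepsilon)$. All rules are tight, so for small ε the model is minimal by Lemma 2. It gives positive plausibility to $b\wedge p\wedge w\wedge f$ and none to $b\wedge p\wedge w\wedge\neg f$. Thus MC does not draw Z's conclusion that a penguin with metal wings does not fly. Being contained in Z, it does not draw the opposite conclusion either. ∎

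Theorem 1 suggests a second relation, which ignores constant factors in the tolerances.

**(OM)** $\alpha\mathrel{|\!\sim}_{om}\beta$ iff no realizable ranking has $\kappa([\alpha\wedge\neg\beta])=\kappa([\alpha])<\infty$.

**Proposition 1.** OM-consequence is in $\Pi_2^p$.

*Proof.* Let κ be a counterexample, with $T$ as in Theorem 1. Choose a world of least rank in each non-empty set among Ω, $[\alpha\wedge\neg\beta]$, the $A_d$ and the $F_d$. Let $\kappa'(\omega)$ be the least rank of a chosen world $\omega'$ with $v_T(\omega)\subseteq v_T(\omega')$, or ∞ if there is none.

Then $\kappa'\ge\kappa$, with equality on the chosen worlds. So $\kappa'$ has the same $T$, satisfies (a) and (b), and is again a counterexample. This remains true if all gaps larger than 2 between successive finite ranks are reduced to 2. We can therefore guess $T$, the chosen worlds and their ranks, and check the guess by polynomially many satisfiability tests. ∎

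## 5. Complexity of MC-consequence

**Theorem 3.** Given a consistent base Δ and formulae α and β, deciding whether $\alpha\mathrel{|\!\sim}_{mc}\beta$ is EXPTIME-complete. Hardness holds for bases with two strata in which every rule but one has antecedent ⊤.

After the upper bound, we prove hardness in four steps. We start from an exponentially large linear system (5.2). We turn its solutions into moves that preserve certain traces of a weighting and lower its total weight (5.3). We spend the weight saved to make such a move raise plausibilities (5.4). Finally, we express the construction by defaults with one tolerance (5.5).

### 5.1. The upper bound

Call a set *closed* if it is an intersection of sets $\Omega\setminus F_d$. There are at most $2^n$ closed sets. By Lemma 1, minimal ε-models lie in the polytope $M_\varepsilon$ of ε-models with closed focal sets. It suffices to test (MC) on the minimal vertices of $M_\varepsilon$.

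Apart from non-negativity, $M_\varepsilon$ has $n+1$ constraints. Each vertex therefore has at most $n+1$ focal sets. By Cramer's rule, it is one of $2^{O(n^2)}$ candidates whose masses are rational functions of ε.

A vertex $m$ is minimal iff it is the only $m'\in M_\varepsilon$ with $pl'(A)\ge pl(A)$ for all $|A|\le n+1$. Indeed, replacing focal sets by their closures turns any model into a dominating one in $M_\varepsilon$. Also, every set has a subset of at most $n+1$ worlds with the same plausibility under $m$.

This test is a linear system of exponential size. After clearing denominators, its outcome depends only on the signs of the minors of its augmented matrix. These minors are integer polynomials in ε whose coefficients have at most exponentially many bits. Their signs, and the feasibility of each candidate, are thus constant on $(0,\varepsilon_1]$ for some $\varepsilon_1=2^{-2^{\mathrm{poly}}}$.

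Linear programming at $\varepsilon_1$ (Khachiyan, 1979) now finds, in exponential time, the candidates that are minimal models for all small ε. For each of them, we check that $pl([\alpha\wedge\neg\beta])$ is identically zero or vanishes at 0 to a higher order than $pl([\alpha])$. This decides (MC).

A candidate that fails the check induces a realizable ranking. Hence OM-consequences are also MC-consequences.

### 5.2. A large linear system

An instance of FILL consists of integers $r,N$ in unary and a circuit recognizing a set $R\subseteq(\{0,1\}^N\cup\{*\})^r$ that omits $(*,\dots,*)$. It is *positive* if there are reals $\lambda_x\ge0$, for $x\in R$, with
$$\sum_{x:\,x_i=s}\lambda_x=1\qquad(1\le i\le r,\ s\in\{0,1\}^N).$$
The next lemma is a variant of the known hardness of succinct linear programs (cf. Feigenbaum, Koller and Shor, 1995).

**Lemma 3.** FILL is EXPTIME-hard, even with $N\ge12$.

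*Proof.* Write a deterministic exponential-time computation as a table with rows $0,\dots,H$ on a cyclic tape. The symbol in cell $(t,j)$ is a function $\varphi(\theta)$ of the triple $\theta=(\theta_{-1},\theta_0,\theta_1)$ above it. Acceptance is read in cell $(H,0)$.

Introduce unknowns $\lambda_{t,j,\theta}$ for $t\ge1$. Omit those with $t=1$ that contradict the initial row, and those at $(H,0)$ for which $\varphi(\theta)$ is not accepting. Require $\sum_\theta\lambda_{t,j,\theta}=1$ for each cell. For $t\ge2$, each $e\in\{-1,0,1\}$ and each symbol $c$, require also
$$\sum_{\varphi(\theta)=c}\lambda_{t-1,j+e,\theta}+\sum_{\theta_e\ne c}\lambda_{t,j,\theta}=1.$$
By induction on $t$, a non-negative solution must give weight 1 to the true triples. These weights form a solution iff the machine accepts.

Put the equations of the first kind in one class, and classify the others by $(e,c,t\bmod 2)$. Each unknown occurs in at most one equation per class. Within a class, name the equations by $N$-bit codes of $(t,j)$. For each unused name, add an equation setting a fresh unknown to 1. Let $R$ list, for each unknown, the names of its equations in the successive classes, with ∗ for none. Membership in $R$ is decidable in polynomial time. ∎

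We fix an instance of FILL for the rest of the section.

### 5.3. Weightings with prescribed traces

Consider the auxiliary equations
$$e_j+e'_j=0,\quad e_j+e''_j=0,\quad e'_j+e''_j+e_{j+1}=0\quad(0\le j<N),$$
$$e_N+\sum_{x:\,x_i\ne*}\lambda_x=0\quad(1\le i\le r).\tag{E}$$
We refer to all of them as (E). They imply $e_j=2^je_0$.

We use bit strings with one *equation bit* for each equation of (E), *name bits* $(i,j,c)$ for $1\le i\le r$, $1\le j\le N$, $c\in\{0,1\}$, and two bits $a,b$. Bits not mentioned below are 0.

- Each of $e_j,e'_j,e''_j$ has an *old* string, with 1 at the equations in which it occurs. The string of $e_0$ also has all name bits equal to 1.
- There are two further old strings: the zero string $o_0$, and the string $o_1$ with $a=b=1$.
- Each $x\in R$ has two *new* strings. Both have 1 at the equations containing $\lambda_x$, and at the name bits $(i,j,(x_i)_j)$ for $x_i\ne*$. One has $a=1$, and the other has $b=1$.

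Apply the standard reduction to 3-colourability (Garey, Johnson and Stockmeyer, 1976) to a circuit recognizing these strings. It gives a connected graph with a distinguished triangle, and a vertex for each bit, adjacent to the third vertex of the triangle. A bit is read as 1 when its vertex has the colour of the first vertex of the triangle. The proper colourings yield exactly the old and new strings, and a colouring for a given string can be found in polynomial time.

The restriction of a colouring to the triangle is its *palette* π. For each string σ, fix a colouring and let $C_{\sigma,\pi}$ be its six images under permutations of the colours. On any edge, these images show each proper pair of colours once, whatever σ is. We borrow this device from the zero-knowledge proof of Goldreich, Micali and Wigderson (1991).

Let $U$ consist of the pairs (vertex, colour), two points $p,q$, and a point $w_\pi$ for each palette. We identify a proper colouring with the set of its pairs, together with $p$ if $a=1$ and $q$ if $b=1$. No colouring contains another. Put
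$$\mu_0=\langle\{p\}\rangle+\langle\{q\}\rangle+\sum_{\sigma\text{ old}}\sum_\pi\langle C_{\sigma,\pi}\rangle.$$

Let $G$ be the set of triples $g=(\pi,i,s)$ with $1\le i\le r$ and $s\in\{0,1\}^N$. Let $P_g\subseteq U$ consist of the three pairs of π and the $N$ pairs saying that, under π, the bits $(i,j,s_j)$ are 1. A colouring contains $P_g$ iff it has palette π and its string belongs to $e_0$ or to some $x$ with $x_i=s$.

The following subsets of $U$ are called *windows*:

1. the six pairs over an edge;
2. the twelve pairs over the triangle and the vertex of an equation bit;
3. the twelve pairs over the triangle and the vertex of $a$, together with $p$, and likewise for $b$ and $q$;
4. the set $\{p,q\}$;
5. the sets $\{w_\pi,u\}$, where $u\in P_g$ for some $g$ with palette π.

**Lemma 4.** Let $\nu_0$ be a weighting on $U$ with the same traces as $\mu_0$ on all windows.

a) If every colouring that is focal for $\nu_0$ is focal for $\mu_0$, then $\nu_0=\mu_0$.

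b) If the instance is negative and $\nu_0\{X:X\supseteq P_g\}\ge1$ for all $g$, then $\nu_0-\mu_0$ is carried by colourings and has total weight 0.

*Proof.* No focal set of $\nu_0$ contains a point $w_\pi$. By windows 1 and 3 and connectedness, each focal set is a colouring or a subset of $\{p,q\}$.

Fix a palette. Let $e_j,e'_j,e''_j,\lambda_x$ be the changes in the total weight of the colourings with that palette and the corresponding strings. Then $\lambda\ge0$, and windows 2 give (E).

Suppose that $\lambda=0$ for every palette. Then all the unknowns of (E) vanish. Windows 3 fix the weights of $o_1$ and $o_0$ for each palette, and window 4 then fixes the weights of the subsets of $\{p,q\}$. This proves (a), and reduces (b) to showing that $\lambda=0$.

In (b), we have $e_0+\sum_{x_i=s}\lambda_x\ge0$ for all $i,s$. By (E), these quantities sum to 0 over $s$, so each is 0. If $\lambda\ne0$, then $e_0<0$ and $\lambda/(-e_0)$ solves the instance, a contradiction. ∎

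**Lemma 5.** If the instance is positive, there is a move $D_0$, carried by colourings and subsets of $\{p,q\}$, with the following properties.

- Its traces on all windows vanish, and $D_0\{X:X\supseteq P_g\}=0$ for all $g$.
- It is negative only on focal sets of $\mu_0$.
- Its total weight is $-\tau<0$, and its negative weights sum to at least $-8\tau$.

*Proof.* Take a solution λ, and put $\Lambda=\sum_x\lambda_x\ge2^N$ and $\tau=3\Lambda$. For each palette, weight the colourings $C_{\sigma,\pi}$ as follows.

| String of | $x$ (each of the two) | $e_j$ | $e'_j$ and $e''_j$ | $o_1$ | $o_0$ |
|---|---|---|---|---|---|
| Weight | $\lambda_x/2$ | $-2^j$ | $2^j$ | $-\Lambda/2$ | $1-\Lambda/2$ |

These weights sum to 0. So do the weights of the strings with 1 at any given equation bit, at $a$, or at $b$. Hence the traces on windows 1, 2, 3 and 5 vanish.

Adding $\tau(\langle\{p,q\}\rangle-\langle\{p\}\rangle-\langle\{q\}\rangle)$ cancels the trace on window 4 and leaves the others unchanged. The sets containing $P_g$ have weight $-1+1=0$. The absolute values of the negative weights sum to at most $6(2^{N+1}+\Lambda)+2\tau\le8\tau$. ∎

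### 5.4. From traces to commitment

The move $D_0$ lowers some plausibilities. We now add a reserve that can repair these losses, but only when total weight has been saved.

A *face* is a subset of a window. An inclusion-minimal non-face $Q\subseteq U$ has between 2 and 14 points. So there are polynomially many of them, and none contains a set $P_g$. By inclusion–exclusion, the move
$$K_Q=\sum_{\emptyset\ne I\subseteq Q}(-1)^{|I|+1}\langle I\rangle$$
gives $A$ plausibility 1 if $Q\subseteq A$, and 0 otherwise. Its total weight is 1.

Let $Y$ contain eight *labels* $y$ for each minimal non-face, which we then denote by $Q_y$. Take one more point $k$, and put $W=U\cup Y\cup\{k\}\cup G$. The *completion* of a set $X\subseteq W\setminus G$ adds to it every $g=(\pi,i,s)$ such that $P_g\subseteq X$ or $w_\pi\in X$. We complete a weighting or a move set by set. Let μ be the completion of
$$\mu^\circ=\sum_X\mu_0(X)\langle X\cup Y\rangle+\sum_y\ \sum_{\substack{\emptyset\ne I\subseteq Q_y\\|I|\text{ even}}}\langle I\cup\{y\}\rangle+\sum_y\langle\{k,y\}\rangle.$$

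Let $\mathcal F$ consist of the following non-empty sets, which are polynomially many:

- $A\cup L$, where $A$ is a face, $L\subseteq Y$ and $|L|\le3$;
- $Y$ and $U\cup Y$;
- $\{k\}$, and $\{k,u\}$ for $u\in U\cup Y$;
- $F_{\pi,u}=\{w_\pi,u\}\cup\{g\text{ with palette }\pi:u\in P_g\}$, for each window $\{w_\pi,u\}$.

**Lemma 6.** Call a weighting ν on $W$ *balanced* if $pl_\nu=pl_\mu$ on $\mathcal F$.

a) If ν is balanced and, for each focal set $X$ of ν, the set $X\setminus G$ lies in a focal set of μ, then μ dominates ν.

b) Some balanced $\nu\ne\mu$ dominates μ iff the instance is positive.

*Proof.* **Structure of balanced weightings.** Let ν be balanced. The sets $F_{\pi,u}$ and $\{w_\pi,u\}$ have equal plausibility under μ, hence under ν. So every focal set $X$ of ν lies in the completion of $X\setminus G$. Let $\nu^\circ$ be the trace of ν on $W\setminus G$. If $\nu^\circ=\mu^\circ$, it follows that μ dominates ν.

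Consider a focal set of $\nu^\circ$ containing some $u\in U$. It omits $k$, by the trace on $\{k,u\}$. It contains a label, since $pl(U\cup Y)=pl(Y)$. If it contains two labels, it contains all of them, by the traces on the sets $\{u,y,y',y''\}$.

Write $\nu_0(X)$ for the weight of $X\cup Y$ and $\nu_y(X)$ for that of $X\cup\{y\}$, where $\emptyset\ne X\subseteq U$. Define $\mu_y$ likewise. The traces on the sets $A\cup\{y,y'\}$ show that $\nu_0$ and $\nu_y$ have the same window traces as $\mu_0$ and $\mu_y$.

In particular, $\nu_y$ is carried by subsets of $Q_y$, and its plausibility agrees with that of $\mu_y$ on proper subsets of $Q_y$. Hence $\nu_y=\mu_y+t_yK_{Q_y}$. Here $t_y\ge0$, because it is the weight of a singleton.

Suppose now that $|\nu_0|=|\mu_0|$. The sets containing both $k$ and $y$ have weight 1, and $pl(\{y\})=|\mu_0|+|\mu_y|+1$. Thus $t_y=0$, and no focal set of $\nu^\circ$ lies inside $Y$. The weight of the sets containing two given labels is exhausted by $\nu_0$. So each $\{k,y\}$ has weight 1, and these sets exhaust $pl(\{k\})$. We have shown that
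$$|\nu_0|=|\mu_0|\quad\Longrightarrow\quad\nu^\circ-\mu^\circ=\sum_X(\nu_0-\mu_0)(X)\,\langle X\cup Y\rangle.\tag{1}$$

**Part (a).** Lemma 4(a) gives $\nu_0=\mu_0$, and (1) gives $\nu^\circ=\mu^\circ$.

**Part (b), negative instances.** Let a balanced ν dominate μ. For $g$ with palette π,
$$pl_\mu(\{w_\pi\})+1=pl_\mu(\{g\})\le pl_\nu(\{g\})\le pl_\nu(\{w_\pi\})+\nu_0\{X:X\supseteq P_g\}.$$
So Lemma 4(b) and (1) apply. For any colouring $C$, all other colourings meet $U\setminus C$. Therefore
$$0\le pl_{\nu-\mu}(U\setminus C)=-(\nu_0-\mu_0)(C).$$
These differences sum to 0, so $\nu_0=\mu_0$. Then $\nu^\circ=\mu^\circ$, so μ dominates ν, and $\nu=\mu$.

**Part (b), positive instances.** Let $D$ be the completion of
$$\sum_XD_0(X)\langle X\cup Y\rangle+\tau\sum_{y,I}K_{Q_y}(I)\langle I\cup\{y\}\rangle+\tau\Big(\langle Y\cup\{k\}\rangle+(|Y|-1)\langle\{k\}\rangle-\sum_y\langle\{k,y\}\rangle\Big).$$
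This move is non-zero, and it is negative only on focal sets of μ. It suffices to show that $pl_D\ge0$, with equality on $\mathcal F$, for we can then take $\nu=\mu+tD$ with $t>0$ small.

For $A\subseteq W$, put $L=A\cap Y$. Let $\hat A$ consist of $A\cap U$ and the points $w_\pi$ for the palettes occurring in $A\cap G$. Let χ be the number of labels $y\notin L$ with $Q_y\subseteq\hat A$, and let $\bar D_0$ be the completion of $D_0$. Summing the three terms gives
$$pl_D(A)=\begin{cases}\tau\chi+\tau(|L|-1)\,\mathbf 1[k\in A]&\text{if }L\ne\emptyset,\\ \tau\chi+pl_{\bar D_0}(A)&\text{if }L=\emptyset.\end{cases}$$
This vanishes on $\mathcal F$. For $F_{\pi,u}$, note that a completed set meets it iff it meets $\{w_\pi,u\}$.

Non-negativity needs checking only when $L=\emptyset$. There are three cases.

- If $\hat A$ is not a face, then $\chi\ge8$, while $pl_{\bar D_0}(A)\ge-8\tau$.
- If $\hat A$ is a face and $A$ misses $G$, both terms vanish.
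- Otherwise $\hat A$ lies in a window $\{w_\pi,u\}$, and all points of $A\cap G$ have palette π. Let $u'=u$ if $u\in A$, and let $u'$ be any point of $A\cap G$ otherwise. The only negatively weighted set of $\bar D_0$ that meets $A\cap G$ is the completion of $C_{e_0,\pi}$, which contains $u'$. So every negatively weighted set that meets $A$ contains $u'$, and $pl_{\bar D_0}(A)\ge pl_{\bar D_0}(\{u'\})=0$. ∎

### 5.5. From commitment to entailment

Two tasks remain. All the bounds must be made equal, and a query must single out our weighting among the undominated ones.

The number $h=|\mu|$ is a polynomially bounded integer. Add *fillers* $f_0,\dots,f_h$, arranged in a cycle, and a point $f_*$. Put
$$\mu'=\mu+\sum_{i=0}^h\langle\{f_i\}\rangle+h\langle\{f_*\}\rangle.$$
Let $\mathcal F'$ consist of $\{f_*\}$ and all sets $F\cup J$, where $F\in\mathcal F\cup\{\emptyset\}$ and $J$ is a cyclic interval of $h-pl_\mu(F)$ fillers. Every member of $\mathcal F'$ has plausibility $h$ under $\mu'$.

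For each $S\subseteq\mathcal F'$ such that no focal set of $\mu'$ meets all members of $S$, create a point $b_S$ and add it to exactly the members of $S$. Let $B$ be the set of these points, $F_1,\dots,F_\ell$ the enlarged members, and $W'$ their union. A weighting on $W'$ is *feasible* if $pl(F_i)\le h$ for all $i$.

**Lemma 7.** If the instance is negative, $\mu'$ is undominated among feasible weightings. If it is positive, every undominated feasible weighting has $pl(B)>0$.

*Proof.* **Negative instances.** Let a feasible ν dominate $\mu'$. Each member of $\mathcal F'$, enlarged or not, then has plausibility exactly $h$.

The set of all fillers has plausibility at least $h+1$, and any $h$ of them have plausibility $h$. So the sets whose only filler is $f_i$ weigh at least 1. It follows that they weigh exactly 1, and that no focal set has two fillers.

For $F\in\mathcal F$, domination on the union of $F$ with all the fillers shows that the sets meeting $F$ and no filler weigh at least $pl_\mu(F)$. Since $pl_\nu(F\cup J)=h$, they weigh exactly that, and no focal set meets both $F$ and a filler outside $J$. Every filler is outside some $J$, so $pl_\nu(F)=pl_\mu(F)$.

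By Lemma 6(b), the trace of ν on $W$ is μ. Its traces on the fillers and on $\{f_*\}$ are also those of $\mu'$. Since $pl_\nu(W'\setminus B)\ge|\mu'|$, no focal set meets two of these three parts. Thus the trace of ν on $W'\setminus B$ is $\mu'$.

Enlarging a member of $\mathcal F'$ does not change its plausibility under ν. A focal set containing $b_S$ would therefore meet every member of $S$ outside $B$, contrary to the choice of $S$. Hence $\nu=\mu'$.

**Positive instances.** Suppose that ν is undominated and $pl_\nu(B)=0$. Call a member of $\mathcal F'$ *slack* if its plausibility is below $h$.

Let $X$ be a focal set of ν or the empty set. Let $S$ consist of the slack members and those met by $X$. If $b_S$ existed, we could improve ν by transferring a little weight from $X$ to $X\cup\{b_S\}$, or by creating that weight if $X=\emptyset$. So some focal set $X'$ of $\mu'$ meets every member of $S$.

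No focal set of $\mu'$ meets both $\{f_*\}$ and another member. If $\{f_*\}$ were slack, no focal set of ν could meet another member, so the other members would be slack too. Symmetrically, if another member were slack, $\{f_*\}$ would be slack. Either case is impossible, as we see by taking $X=\emptyset$. So no member is slack.

Now let $X$ be focal. Every member met by $X$ is met by $X'$.

- If $X'$ is $\{f_i\}$ or $\{f_*\}$, then $X=X'$, because every other point outside $B$ lies in a member that misses $X'$.
- If $X'\subseteq W$, then $X\subseteq W$, because the fillers and $f_*$ lie in members disjoint from $W$. Moreover $X\setminus G\subseteq X'$, because $\mathcal F$ contains all singletons of $W\setminus G$.

As no member is slack, each filler has weight 1, $\{f_*\}$ has weight $h$, and the part of ν on $W$ is balanced. By Lemma 6(a), $\mu'$ dominates ν, so $\nu=\mu'$. But Lemma 6(b) gives another feasible weighting that dominates $\mu'$, a contradiction. ∎

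*Proof of hardness in Theorem 3.* Code the points of $W'$, and two extra points $\omega_1,\omega_2$, by strings of polynomial length. Membership in $B$ and in each $F_i$ is decided by circuits that can be built in polynomial time.

Take an atom for each input bit and each gate, and identify each point with the world given by its code and the correct gate values. The sets $B$, $F_i$, $\{\omega_1\}$ and $\{\omega_2\}$ are then defined by formulae of polynomial size. Let $O$ be the non-empty set of remaining worlds. Consider the base
$$\top\to\neg F_i\ \ (1\le i\le\ell),\qquad\top\to\neg(\omega_1\vee\omega_2),\qquad\omega_1\vee\omega_2\to\omega_1.$$
It is consistent and has two strata. We show that $B\vee\omega_2\mathrel{|\!\sim}_{mc}B$ iff the instance is positive. For an ε-model $m$, let $\nu_m$ be its trace on $W'$ multiplied by $h/\varepsilon$. This weighting is feasible.

Suppose that the instance is negative. For small ε, the weighting
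$$(\varepsilon/h)\mu'+(\varepsilon-\varepsilon^2)\langle\{\omega_1\}\rangle+\varepsilon^2\langle\{\omega_1,\omega_2\}\rangle$$
becomes an ε-model when the remaining mass is put on $O$. By Lemma 7, a minimal model $m$ dominating it has $\nu_m=\mu'$. Thus $pl(B)=0<pl(\{\omega_2\})$, and the entailment fails.

Suppose that the instance is positive, and let $m$ be a minimal ε-model with $(\ell+1)\varepsilon\le1$. We claim that $\nu_m$ is undominated. Otherwise, take another feasible ν that dominates it. The sum of $(\varepsilon/h)\nu$ and the trace of $m$ on $\{\omega_1,\omega_2\}$ has total weight at most $(\ell+1)\varepsilon$. Add $O$ to each of its focal sets, and put the remaining mass on $O$. This gives a different ε-model, which dominates $m$ by subadditivity. The claim follows.

The feasible polytope does not depend on ε. By Lemma 7, its undominated vertices, and hence all its undominated points, satisfy $pl(B)\ge\gamma$ for some constant $\gamma>0$. Thus $m$ has $pl(B)\ge\gamma\varepsilon/h$ and $pl(\{\omega_2\})\le\varepsilon^2$, and the entailment holds. ∎

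## 6. Conclusions

Least commitment alone accounts for part of system Z. It keeps the consequences of P and disregards foreign atoms. It is also insensitive to repeated rules, since repetition leaves the constraints unchanged. Consonance adds the remaining conclusions of Z, including the one about metal wings. Dropping consonance does not cure the blocking of inheritance, because MC is contained in Z.

Consonance also matters computationally. With it, polynomially many satisfiability tests suffice. Without it, and with one common tolerance, entailment is EXPTIME-complete, so by the time hierarchy theorem it has no polynomial-time algorithm. The relation OM is a sound approximation in $\Pi_2^p$. We have not determined its exact complexity, nor that of MC on Horn bases.
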